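# The Price of Private Hyperparameter Tuning in Decentralized Machine Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A trusted curator can choose the best of $m$ private learners for little more than the privacy cost of training one. We determine the cost when there is no curator and all messages are public. There are $N\ge2$ agents with $n\ge2$ records each, and the $m\ge 2$ candidates are bounded, convex, Lipschitz learning problems whose dimension $d$ exceeds an absolute constant. Interaction is unlimited, and the transcript must satisfy $\rho$-zero-concentrated differential privacy with $\rho\le1$. Let $\mathcal E=\sqrt d/(n\sqrt{N\rho})$ be the privacy error of one training run. For heterogeneous data and worst-case candidates, the optimal excess risk is of order $\min\{1,\sqrt{\ln m/(Nn)}+\sqrt m\,\mathcal E\}$. Dividing the budget among $m$ complete runs is therefore optimal, even if only the name of a good candidate is wanted. For identically distributed data, the optimal excess risk is $\min\{1,1/\sqrt{Nn}+\mathcal E+\min\{\sqrt m\,\mathcal E,1/\sqrt n\}\}$ up to logarithmic factors. In that case tuning is nearly free down to the sampling error of a single agent, and it costs $m$ complete runs below that error.**

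***Index Terms*—differential privacy, decentralized learning, hyperparameter tuning, interactive protocols, minimax lower bounds**

## I. Introduction

In decentralized machine learning, agents train a common model by exchanging messages with their neighbors. These messages can reveal training records, so the whole exchange is often required to be differentially private [1]. The guarantee is usually proved for one run with fixed hyperparameters. In practice many runs are made and the best is kept.

The private robust ADMM of Ding et al. [2] is an example. Its threshold and noise decay parameters are chosen by comparing repeated runs. Its authors note that this step is outside their guarantee, and they suggest the tuning methods of [3], [4] as a route to end-to-end privacy. Those methods, like the later ones of Liu and Talwar [5] and Papernot and Steinke [6], save privacy because a curator keeps the losing candidates secret. A network with public messages cannot hide a run. It might still avoid the losing runs, since comparing candidates requires only their optimal values. Can it find out which candidate is best without paying to train each one?

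Earlier work treats training and selection separately. For one convex problem, Lowy and Razaviyayn [7] obtained the optimal rate up to logarithms, with a lower bound for compositional protocols. Gao et al. [8] attained that rate for heterogeneous data. For selection among $m$ fixed scores, Ullman [9] showed that noninteractive local privacy needs a number of users at least linear in $m$. Duchi and Rogers [10] proved lower bounds for locally private estimation under arbitrary interaction, using the communication bounds of Braverman et al. [11]. The connection between two-party privacy and information cost is due to McGregor et al. [12]. Recently, Asi et al. [13] studied private selection through federated interfaces. To our knowledge, no earlier result decides whether the costs of selection and training add or multiply.

We show that they multiply, and we identify the regime in which identically distributed data avoid this. Our contributions are as follows, under the assumptions stated in the abstract.

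- For heterogeneous data, we determine the minimax risk up to constants. The privacy term $\sqrt m\,\mathcal E$ is necessary for two or more agents, already for constrained logistic regression, and even if no model has to be returned.
- For identically distributed data, we prove the same lower bound whenever $\sqrt m\,\mathcal E\le1/\sqrt{n\ln(Nmd)}$. This is the main technical result. It also holds under approximate differential privacy with small $\delta$, and it has a counterpart for limited communication.
- We give two Gaussian tuning schemes, assembled from known components. They match the lower bounds up to constants for heterogeneous data and up to logarithms for identically distributed data.

The lower bounds are worst-case over candidate families and use a nonexplicit polytope as the constraint set. They exclude cheap general-purpose tuning, but a particular family, such as the one in [2], may be easier. They do not apply to protocols that use secret channels or computational cryptography.

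Section II defines the problem. Section III presents the algorithm and its privacy guarantee, and Section IV analyzes its utility. Section V proves the lower bounds, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $Qf$ is the mean of $f$ under $Q$. Total variation, relative entropy, entropy and mutual information are $\mathrm{TV}$, $\mathrm{KL}$, $H$ and $I$, with natural logarithms. The symbols $c,C,d_0$ denote positive absolute constants, which we do not optimize, and $\asymp$ is equality up to such constants.

## II. Problem Setting and Preliminaries

### A. Problem Setting

Let $N,n,m\ge2$. Agent $i$ of a connected network holds a dataset $D_i$ of $n$ records drawn from a distribution $\mathcal P_i$. All records are independent.

Candidate $j\in[m]$ consists of a nonempty closed convex subset $W_j$ of the unit ball of $\mathbb R^d$ and a loss $\mathcal L_j(w,z)$. The loss is convex and 1-Lipschitz in $w$, and $|\mathcal L_j|\le1$ on $W_j$. A hyperparameter may thus select the features, the loss or the constraint. The candidates are public. Define

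$$F_j(w)=\frac1N\sum_{i=1}^N\mathbb E_{z\sim\mathcal P_i}\mathcal L_j(w,z),\qquad F_j^*=\min_{W_j}F_j,\qquad \mathcal E=\frac{\sqrt d}{n\sqrt{N\rho}}.$$

A *protocol* has any finite number of rounds. In each round the past messages determine a speaker, whose message depends on those messages, its own dataset and its own independent randomness. The transcript $\Pi$ contains all public coins and messages, including the output $(\hat j,\hat w)$ with $\hat w\in W_{\hat j}$. Every agent may read the transcript. This strengthens the lower bounds, and a connected network can implement it by relaying.

The *excess risk* is $\mathbb E F_{\hat j}(\hat w)-\min_jF_j^*$. The *selection regret* is the smaller quantity $\mathbb EF^*_{\hat j}-\min_jF_j^*$.

Let $R_{\rm het}$ be the supremum over candidate families of the minimax excess risk of $\rho$-private protocols, as defined below, when the $\mathcal P_i$ are arbitrary. Define $R_{\rm iid}$ in the same way with $\mathcal P_1=\dots=\mathcal P_N$.

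### B. Preliminaries

*1) Differential privacy:* We use zero-concentrated differential privacy (zCDP) [14].

**Definition 1.** *A protocol is $\rho$-private if, for every $s>1$, replacing one record of one agent changes the law of $\Pi$ by at most $s\rho$ in Rényi divergence of order $s$.*

**Lemma 1** ([14]). *Adding $\mathcal N(0,\sigma^2I)$ to a query of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Budgets add under adaptive composition. Replacing $k$ records changes the law of a $\rho$-zCDP output by at most $\rho k^2$ in $\mathrm{KL}$.*

*2) Information inequalities:* Our hard instances have finitely many possible datasets. Grouping the conditional densities of the messages by speaker gives the transcript density

$$p(\pi\mid D_1,\dots,D_N)=\prod_{i=1}^Np_i(\pi,D_i)\tag{1}$$

with respect to a data-independent measure.

For independent $X_1,\dots,X_r$, the chain rule gives

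$$\sum_kI(X_k;\Pi)\le I(X;\Pi)\le\sum_kI(X_k;\Pi\mid X_{-k}).\tag{2}$$

Similarly, the relative entropy from a product measure is at least the sum of the marginal relative entropies. The information about a uniform bit is at most the total variation between its two conditional output laws.

For $f\ge0$ with $Qf>0$, let $Q^f=fQ/Qf$ and $\kappa(f,Q)=\mathrm{KL}(Q^f\|Q)$. Then

$$(Qf)\,\kappa(f,Q)=\inf_{t>0}Q\big(f\ln(f/t)-f+t\big).\tag{3}$$

This expression is concave in $Q$. Since the integrand is nonnegative, we also have

$$a^{-1}Q\le Q'\le aQ\quad\Longrightarrow\quad\kappa(f,Q')\le a^2\kappa(f,Q).\tag{4}$$

Finally, let $\|g\|_{\psi_2}=\inf\{s:Qe^{g^2/s^2}\le2\}$. This norm grows by at most a factor $\sqrt2$ if $Q$ is replaced by a distribution $Q'\le2Q$. If $Qg=0$, the transportation lemma [15, Ch. 4] gives, for every distribution $R$,

$$(Rg)^2\le C\|g\|_{\psi_2}^2\,\mathrm{KL}(R\|Q).\tag{5}$$

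## III. Differentially Private Decentralized Tuning

Each agent forms disjoint training and validation sets of size $n_0=\lfloor n/2\rfloor$. Put $M=Nn_0$.

To *release a local quantity with budget $b$*, each agent adds Gaussian noise of variance $2/(n_0^2b)$ to each coordinate and broadcasts the result. All agents then take the average, whose noise variance is $2/(Nn_0^2b)$ per coordinate.

The routine $\mathrm{Train}(j,b)$ runs $T=M^2$ projected subgradient steps on $W_j$ from a fixed point and returns the average iterate. Each step releases the local average training subgradient with budget $b/T$. The step size is $\eta=\Gamma/T$, where

$$\Gamma=\Big(\frac1M+\frac d{Nn_0^2b}\Big)^{-1/2}.$$

**Algorithm 1** Private Decentralized Tuning

*Train-All Scheme*

1. Compute $w_j=\mathrm{Train}(j,\rho/(2m))$ for every $j$, and set $J_0=[m]$.
2. For $t=0,1,\dots$, while $|J_t|>1$, release the average validation loss of each $w_j$ with $j\in J_t$, using budget $\rho(3/2)^t/(16m)$ for each. Let $J_{t+1}$ contain the $\lceil|J_t|/2\rceil$ candidates with the smallest released values.
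3. Output the survivor and its model.

*Select-First Scheme*

1. For every $j$, agent $i$ computes $V_{ij}$, the minimum over $W_j$ of its average validation loss plus $\|w\|^2/\sqrt{n_0}$. Set $J=[m]$ and $L=\lceil\log_2m\rceil$.
2. While $|J|>1$, split $J$ as evenly as possible into $J'$ and $J''$. Release $\min_{j\in J'}V_{ij}$ and $\min_{j\in J''}V_{ij}$ with budget $\rho/(4L)$ each, and keep the part with the smaller released value.
3. Output the survivor $\hat j$ and $\mathrm{Train}(\hat j,\rho/2)$.

The first scheme uses median elimination [16], implemented with decaying noise variance. The second uses the Gaussian binary search of [17], which was refined in [18].

**Theorem 1.** *Both schemes are $\rho$-private.*

*Proof.* Given the past messages, every released quantity has sensitivity at most $2/n_0$. In particular, taking minima does not increase sensitivity. By Lemma 1, a release with budget $b$ is $b$-zCDP.

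Training uses $\rho/2$ in either scheme. Since $|J_t|\le2m/2^t$ in every elimination round, elimination uses at most $\frac\rho8\sum_{t\ge0}(3/4)^t=\rho/2$. Binary search also uses at most $\rho/2$. □

## IV. Utility Analysis

The training bound follows the stability argument of Bassily et al. [19].

**Proposition 1.** *The output $\bar w$ of $\mathrm{Train}(j,b)$ satisfies $\mathbb EF_j(\bar w)-F_j^*\le9/\Gamma$.*

*Proof.* The standard projected subgradient inequality bounds the expected empirical suboptimality by

$$\frac2\Gamma+\frac\Gamma{2T}+\frac{\Gamma d}{Nn_0^2b}.$$

Couple two runs that use the same noise and differ in one record. By monotonicity of subgradients, the distances $r_t$ between their iterates satisfy

$$r_{t+1}^2\le r_t^2+4\eta r_t/M+4\eta^2.$$

Hence $\max_tr_t\le4\eta T/M+2\eta\sqrt T=6\Gamma/M$. Exchanging each training record with an independent copy from the same agent shows that the expected generalization gap is at most $6\Gamma/M$. Adding the two bounds proves the claim. □

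**Theorem 2.** *For arbitrary $\mathcal P_i$, the Train-All Scheme has excess risk at most*

$$C\Big(\sqrt{\frac{\ln m}{Nn}}+\sqrt m\,\mathcal E\Big).$$

*Proof.* Proposition 1 gives this bound for the trained model of an optimal candidate. Let $\ell_j$ be the pooled average validation loss of $w_j$. By Hoeffding's lemma,

$$\mathbb E\max_j|\ell_j-F_j(w_j)|\le\sqrt{2\ln(2m)/M}.$$

In round $t$, let $g_j$ be the noise in the released value of candidate $j$, and let $s_t$ be its standard deviation. Let $j_t$ minimize $\ell_j$ over $J_t$. If $j_t$ is eliminated, every survivor satisfies $\ell_j-\ell_{j_t}\le|g_{j_t}|+|g_j|$. Averaging over the survivors gives

$$\min_{J_{t+1}}\ell_j-\min_{J_t}\ell_j\le|g_{j_t}|+\frac2{|J_t|}\sum_{j\in J_t}|g_j|.$$

This also holds if $j_t$ survives. The expected loss over all rounds is at most $3\sum_ts_t\le C\sqrt{m/(Nn^2\rho)}\le C\sqrt m\,\mathcal E$. □

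**Theorem 3.** *If all $\mathcal P_i$ are equal, the Select-First Scheme has excess risk at most*

$$C(\ln m)^{3/2}\Big(\frac1{\sqrt n}+\frac1{n\sqrt{N\rho}}\Big)+C\mathcal E.$$

*Proof.* Evaluating the regularized loss at a minimizer of $F_j$ gives $\mathbb EV_{ij}\le F_j^*+1/\sqrt{n_0}$. By strong convexity, replacing one record moves the regularized minimizer by at most $1/\sqrt{n_0}$. The exchange argument of Proposition 1 then gives $\mathbb EV_{ij}\ge F_j^*-1/\sqrt{n_0}$. By the bounded differences inequality,

$$\xi=\frac1N\sum_i\max_j|V_{ij}-F_j^*|\quad\text{satisfies}\quad\mathbb E\xi\le C\sqrt{\ln m/n}.$$

Each round increases $\min_{j\in J}F_j^*$ by at most $2\xi+|g'|+|g''|$, where the two noises have variance $8L/(Nn_0^2\rho)$. There are at most $L$ rounds. Since $\hat j$ is independent of the training sets, Proposition 1 completes the proof. □

**Remark 1.** A curator can run the Select-First Scheme on the pooled sets, whose expected loss is $F_j$ even for heterogeneous data. The same proof gives excess risk at most $C(\ln m)^{3/2}(1/\sqrt{Nn}+\mathcal E/\sqrt N)$. The polynomial dependence on $m$ proved next is thus caused by the absence of a curator.

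## V. Lower Bounds

We construct a small set $S$ of sign vectors with two properties. Membership in $S$ changes the optimal value of a convex problem. A transcript that distinguishes a random member of $S$ from a random sign vector must carry order $d$ information about that vector, provided no agent sees too much of it. We then hide a member of $S$ in one of the $m$ candidates.

### A. Comparing Transcripts

**Lemma 2.** *Let $\rho\le1$ and $0<\tau<1$, and let $0$ denote a fixed record. Let $P$ and $P'$ be the transcript laws of a $\rho$-private protocol when $\mathcal P_i=(1-\tau)\delta_0+\tau\delta_{z_i}$ and $\mathcal P_i=(1-\tau)\delta_0+\tau\delta_{z_i'}$, respectively. Then $\mathrm{KL}(P\|P')\le28N\rho n^2\tau^2$.*

*Proof.* Let $P^{(i)}$ be the law when only agent $i$ is switched. By (1), $P/P'=\prod_iP/P^{(i)}$, so

$$\mathrm{KL}(P\|P')=\sum_i\mathrm{KL}(P\|P^{(i)}).$$

By convexity, we may fix the other datasets when bounding the $i$-th term.

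Let $\omega_k$ be the binomial probability that agent $i$ draws its special record $k$ times. Let $P_k,P_k'$ be the corresponding transcript laws, so that $P_0=P_0'$. Privacy at order two gives $\int(P_1-P_1')^2/P_0\le4(e^{2\rho}-1)$.

Apply the log-sum inequality, keeping $k=0$ and $k=1$ together. Bound that part by its chi-square divergence and the other parts by Lemma 1. The $i$-th term is then at most

$$\frac{\omega_1^2}{\omega_0}\,4(e^{2\rho}-1)+\rho\sum_{k\ge2}\omega_kk^2\le n^2\tau^2\big(4(e^{2\rho}-1)+2\rho\big)\le28\rho n^2\tau^2.\qquad\square$$

The next lemma plays the role of the Hellinger inequality of Jayram [20] in [11]. Its right side is the mean of a bounded function, so it can be transferred between nearby transcript laws.

**Lemma 3.** *Let $P$ and $P'$ be the transcript laws for independent inputs with laws $Q_i$ and $Q_i'\le2Q_i$, respectively. Write $P=\prod_iQ_if_i$, where $f_i=p_i(\pi,\cdot)$, and let*

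$$e_i(\pi)=\frac{Q_i'f_i}{Q_if_i}-1=Q_i^{f_i}\Big(\frac{Q_i'}{Q_i}-1\Big).$$

*Then $\mathrm{TV}(P,P')^2\le3\,\mathbb E_P\min\{1,\sum_ie_i^2\}$.*

*Proof.* Put $Z=\min\{1,\sum_ie_i^2\}$ and $\Lambda^\pm=\prod_i(1\pm e_i)$. Both $\Lambda^+$ and $\Lambda^-$ are nonnegative with mean one under $P$, because they are the likelihood ratios for the input laws $Q_i'$ and $2Q_i-Q_i'$. Also $\Lambda^+\Lambda^-\ge1-Z$. We claim that

$$(1-\Lambda^+)_+^2\le\Lambda^++\Lambda^--2+3Z.$$

If $\Lambda^+=1-x\in(0,1]$, this follows from $\Lambda^-\ge(1-Z)(1+x+x^2)$. If $\Lambda^+>1$, it follows from $\Lambda^++1/\Lambda^+\ge2$. If $\Lambda^+=0$, then $Z=1$ and the claim is immediate. Take expectations and use $\mathrm{TV}(P,P')=\mathbb E_P(1-\Lambda^+)_+$. □

### B. The Hard Candidates

We may assume that $d$ is even by leaving one coordinate unused. Let $\mathcal C=\{\pm1\}^d$, and write $v=(x,y)$ for the two halves of $v\in\mathcal C$.

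Call a function on $\mathcal C$ *local* if it is a product of nonnegative factors, each depending only on $x$, only on $y$, or on at most $d/10$ coordinates. There is no limit on the number of factors. Given laws $(P_v)_{v\in\mathcal C}$ and a multiset $S$, let $P_S$ be the average of $P_v$ over $v\in S$.

**Lemma 4.** *For $d\ge d_0$ there is a multiset $S$ in $\mathcal C$ with the following properties.*

*(i) The set $U=\{v:\max_{u\in S}\langle u,v\rangle\le0.95d\}$ contains at least a $1-1/d$ fraction of $\mathcal C$.*

*(ii) Suppose that $v\mapsto P_v(\pi)$ is local for every $\pi$. If $v$ is uniform on $\mathcal C$ and $\Pi\sim P_v$, then*

$$\mathrm{TV}(P_{\mathcal C},P_S)\le60\,\big(I(v;\Pi)+2\big)/d.$$

*Proof.* Let $\mathcal F$ be the span of the functions of $x$, the functions of $y$, and the monomials of degree at most $d/10$. Its dimension is at most $3\cdot2^{d/2}$.

Each strict superlevel set of a local function at a positive level has the form $\{g>0\}$ with $g\in\mathcal F$. To see this, replace zero values of the factors by a sufficiently small positive number and take logarithms. Such sets have VC dimension at most $\dim\mathcal F$, so by Sauer's lemma there are at most $(2^d+1)^{\dim\mathcal F}$ of them.

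Draw $\lceil4d\,2^{0.6d}\rceil$ independent uniform points. By Hoeffding's inequality and a union bound, with positive probability they estimate the measure of every such set within $2^{-d/20}$. Fix such a sample $S$.

The measure of $\mathcal C\setminus U$ is at most $|S|e^{-(0.95)^2d/2}\le5de^{-0.035d}$. This proves (i).

For (ii), let $\nu_\pi(v)=P_v(\pi)/P_{\mathcal C}(\pi)$ and $a=2^{d/40}$. Integrating over the superlevel sets up to height $a$ gives

$$\frac{P_S(\pi)}{P_{\mathcal C}(\pi)}\ge\mathbb E_{u\in S}\min\{\nu_\pi(u),a\}\ge1-\Pr[\nu_\pi(v)>a\mid\Pi=\pi]-\frac1a.$$

Thus $\mathrm{TV}(P_{\mathcal C},P_S)\le\Pr[\nu_\Pi(v)>a]+1/a$. Since $t\ln(1/t)\le1$, we have $\mathbb E(\ln\nu_\Pi(v))_+\le I(v;\Pi)+1$. Markov's inequality now gives (ii). □

A record is $z=(z_1,\dots,z_m)$ with $z_j\in\mathbb R^d$ and $\|z_j\|\le1$. One may view $z_j$ as the label times the $j$-th feature vector. The candidates are

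$$W_j=\operatorname{conv}(S)/\sqrt d,\qquad\mathcal L_j(w,z)=\varphi(\langle w,z_j\rangle)-\varphi(0).\tag{6}$$

Here $\varphi$ is convex and 1-Lipschitz, with slope at most $-1/4$ on $(-1,1)$. The logistic, hinge and linear losses all qualify.

Our instances are indexed by $\mathbf v=(v_1,\dots,v_m)$. Under the *null prior*, the $v_j$ are independent and uniform on $U$. Under the *$j$-th planted prior*, $v_j$ is uniform on $S$ instead. Let $\mathbb P_j$ be the resulting transcript law. If some law $\mathbb P_0$ satisfies

$$\frac1m\sum_{j=1}^m\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\frac14,\tag{7}$$

then $\frac1m\sum_j\mathbb P_j(\hat j=j)\le1/m+1/4\le3/4$. On some planted instance, the protocol therefore misses the planted candidate with probability at least $1/4$.

### C. Heterogeneous Data

**Theorem 4.** *Let $d\ge d_0$ and $\rho\le1$. For the candidates (6) and every $\rho$-private protocol, there are distributions $\mathcal P_i$ on which the selection regret is at least $c\min\{1,\sqrt m\,\mathcal E\}$.*

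*Proof.* Put $\tau=\min\{1,\sqrt m\,\mathcal E\}/200$ and use the distributions of Lemma 2. Form two groups of $\lfloor N/2\rfloor$ agents. The special record has blocks $(x_j,0)/\sqrt d$ in the first group and $(0,y_j)/\sqrt d$ in the second. A remaining agent holds only zero records.

For $w\in W_j$, the inner products with these two blocks are each at most $1/2$. If $v_j\in S$, both equal $1/2$ at $w=v_j/\sqrt d$. If $v_j\in U$, their sum is at most $0.95$. Each group contains at least a third of the agents, so the planted candidate beats every other by at least $\tau/240$. It remains to prove (7), with $\mathbb P_0$ the law under the null prior.

We use the conditioning method of Bar-Yossef et al. [21]. Let $T_l$ consist of an independent fair coin and the half of $v_l$ that the coin selects, and write $T=(T_1,\dots,T_m)$. Under the null prior, (2) and Lemma 2 give

$$\sum_jI(v_j;\Pi\mid T)\le I(\mathbf v;\Pi\mid T)\le28\tau^2d/\mathcal E^2.\tag{8}$$

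Fix $j$ and $T_{-j}$, and let $P_v$ be the conditional transcript law when $v_j=v\in\mathcal C$. Given $T_{-j}$, the collections $(x_l)_{l\ne j}$ and $(y_l)_{l\ne j}$ are independent. By (1), $P_v(\pi)$ is a function of $x$ times a function of $y$, and hence it is local.

For $v$ uniform on $U$, put $\iota=I(x;\Pi\mid y)+I(y;\Pi\mid x)$. By (8), the average of $\iota$ over $j$ and $T_{-j}$ is at most $56\tau^2d/(m\mathcal E^2)$. Since $|U|\ge2^{d-1}$, both $H(x\mid y)$ and $H(y\mid x)$ are at least $(d/2-1)\ln2$. Consequently,

$$H(v\mid\Pi)\ge H(x\mid y,\Pi)+H(y\mid x,\Pi)\ge(d-2)\ln2-\iota.$$

If $v$ is uniform on $\mathcal C$ instead, conditioning on whether $v\in U$ shows that $H(v\mid\Pi)$ is at least $1-1/d$ times its previous value. Hence $I(v;\Pi)\le\iota+3$. Lemma 4 gives

$$\mathrm{TV}(P_U,P_S)\le1/d+60(\iota+5)/d.$$

After averaging, the left side of (7) is at most $3360\tau^2/(m\mathcal E^2)+301/d\le1/4$. □

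### D. Identically Distributed Data

When the distributions are equal, every agent has information about every coordinate, so the likelihood need not be local. We show that a weak view of all coordinates can be replaced by a stronger view of a few random coordinates. The error of this replacement is controlled by the information in the transcript, regardless of the number of agents.

Fix $q=20^{-10}$. Let $\bar Q$ be a distribution on a finite set, and let $h$ and $\beta>0$ satisfy

$$\bar Qh=0,\qquad|h|\le q/4,\qquad\|h\|_{\psi_2}\le C\sqrt\beta.\tag{9}$$

Write $h_k$ for $h$ applied to coordinate $k$, and define $Q_v=\bar Q^{\otimes d}\prod_k(1+v_kh_k)$.

**Lemma 5.** *Let $d\ge d_0$. Suppose that the agents have independent inputs with law $Q_v$, so that a protocol has transcript law $P_v=\prod_iQ_vf_i$. Define*

$$K(\pi,v)=\sum_i\kappa(f_i,Q_v),\qquad\gamma=\mathbb E_{v\in\mathcal C}\,\mathbb E_{P_v}\min\{1,\beta K(\Pi,v)/d\}.$$

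*Then $\mathrm{TV}(P_{\mathcal C},P_S)\le C(\gamma^{1/8}+d^{-1/2})$.*

*Proof.* All input laws below have the same support, so all transcript laws have the same null sets.

*Step 1: restricting the views.* For $A\subseteq[d]$, let

$$Q_{v,A}=\bar Q^{\otimes d}\prod_{k\in A}(1+v_kh_k/q).$$

If $A$ contains each coordinate independently with probability $q$, then $\mathbb EQ_{v,A}=Q_v$. Let $\tilde A=A$ when $|A|\le d/10$, and let $\tilde A=\emptyset$ otherwise. Put $\tilde Q_v=\mathbb EQ_{v,\tilde A}$ and $\tilde P_v=\prod_i\tilde Q_vf_i$.

We have $\Pr[|A|>d/10]\le2^dq^{d/10}=10^{-d}$ and $Q_v\ge(3/4)^d\bar Q^{\otimes d}$. Moreover,

$$\Big|\prod_{k\in A}(1+v_kh_k/q)-1\Big|\le(5/4)^d\sum_k|h_k|/q.$$

Combining these three bounds gives

$$\Big|\frac{\tilde Q_v}{Q_v}-1\Big|\le6^{-d}\sum_k\frac{|h_k|}q\le\frac12.\tag{10}$$

Every coordinate marginal of $Q_v$, $\tilde Q_v$ and $Q_{v,A}$ is at most $2\bar Q$. Thus both $\tilde Q_v/Q_v-1$ and $Q_v/\tilde Q_v-1$ have $\psi_2$ norm at most $Cd6^{-d}\sqrt\beta$, under either $Q_v$ or $\tilde Q_v$.

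Since $Q_u\le(5/3)^dQ_v$ for all $u,v$, (4) gives $K(\pi,u)\le3^dK(\pi,v)$. It also gives $\sum_i\kappa(f_i,\tilde Q_v)\le4K(\pi,v)$. Define a function of the transcript alone by

$$\Omega(\pi)=\min\Big\{1,\frac\beta d\min_uK(\pi,u)\Big\}.$$

Then $\mathbb E_{P_{\mathcal C}}\Omega\le\gamma$. Apply Lemma 3 to $P_v$ and $\tilde P_v$ in either order. By (5),

$$\sum_ie_i^2\le Cd^2\,36^{-d}\,3^d\beta\min_uK(\pi,u)\le\frac{C\beta}d\min_uK(\pi,u).$$

Hence, for every $v$,

$$\mathrm{TV}(P_v,\tilde P_v)^2\le C\min\{\mathbb E_{P_v}\Omega,\ \mathbb E_{\tilde P_v}\Omega\}.\tag{11}$$

In particular,

$$\mathbb E_{v\in\mathcal C}\mathrm{TV}(P_v,\tilde P_v)\le C\sqrt\gamma.\tag{12}$$

*Step 2: revealing the subsets.* Let $\mathbf A=(\tilde A_1,\dots,\tilde A_N)$ be the agents' independent subsets. Given $\mathbf A$, the transcript density $P_{v,\mathbf A}=\prod_iQ_{v,\tilde A_i}f_i$ is local in $v$. We now bound the information that it carries about $v$.

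Let $v^k$ be $v$ with coordinate $k$ flipped. The ratio $Q_{v^k,A}/Q_{v,A}$ depends only on input coordinate $k$, is at most $5/3$, and differs from one by at most $C|h_k|$. Let $e_{ik}$ be the corresponding quantity in Lemma 3. Apply (5) to each coordinate marginal and sum over $k$. Since $Q_{v,A}$ is a product measure,

$$\sum_ke_{ik}^2\le C\beta\,\kappa(f_i,Q_{v,\tilde A_i}).$$

Given $v$ and $\pi$, the posterior of $\tilde A_i$ is its prior reweighted by $Q_{v,\tilde A_i}f_i/\tilde Q_vf_i$. The concavity in (3) therefore gives

$$\mathbb E\big[\kappa(f_i,Q_{v,\tilde A_i})\mid v,\pi\big]\le\kappa(f_i,\tilde Q_v)\le4\kappa(f_i,Q_v).$$

Let $v$ be uniform on $\mathcal C$. By Lemma 3, concavity of $t\mapsto\min\{1,t\}$, and (12),

$$\frac1d\sum_k\mathbb E_{v,\mathbf A}\mathrm{TV}(P_{v,\mathbf A},P_{v^k,\mathbf A})^2\le C\,\mathbb E_v\mathbb E_{\tilde P_v}\min\{1,\beta K/d\}\le C\sqrt\gamma.$$

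By (2) and the Cauchy–Schwarz inequality, $I(v;\Pi\mid\mathbf A)\le Cd\gamma^{1/4}$. The law of $\mathbf A$ does not depend on $v$. Applying Lemma 4 for each $\mathbf A$ and averaging gives

$$\mathrm{TV}(\tilde P_{\mathcal C},\tilde P_S)\le C(\gamma^{1/4}+1/d).\tag{13}$$

*Step 3: restoring the original views.* Since $0\le\Omega\le1$, (12) and (13) imply

$$\mathbb E_{\tilde P_S}\Omega\le\gamma+\mathrm{TV}(P_{\mathcal C},\tilde P_S)\le C(\gamma^{1/4}+1/d).$$

Averaging (11) over $v\in S$ now gives $\mathrm{TV}(\tilde P_S,P_S)\le C(\gamma^{1/8}+d^{-1/2})$. Adding (12) and (13) completes the proof. □

**Theorem 5.** *Let $d\ge d_0$ and $\rho>0$, and take the candidates (6) with $\varphi(t)=-t$. For every $\rho$-private protocol, there is a distribution shared by all agents on which the selection regret is at least*

$$c\min\Big\{\sqrt m\,\mathcal E,\ \frac1{\sqrt{n\ln(Nmd)}}\Big\}.$$

*Proof.* Let $\alpha$ be the displayed minimum multiplied by a small absolute constant $c_1$, and put $\beta=n\alpha^2$. In the instance $\mathbf v$, the entries $\sqrt d\,z_{jk}$ of a record are independent signs with means $\alpha v_{jk}$. Then $F_j^*=-\alpha$ if $v_j\in S$, and $F_j^*\ge-0.95\alpha$ if $v_j\in U$. It suffices to prove (7).

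*Truncation.* Call the $n$ signs that one agent holds for one pair $(j,k)$ a *column*, and let $s$ be their sum. Condition every column on $|s|\le q/(8\alpha)$. For small $c_1$ we have $\beta\le q/16$, and Hoeffding's inequality bounds the failure probability of a column by

$$2e^{-q^2/(512\beta)}\le\frac1{100Nmd}.$$

The conditioning thus changes every transcript law by at most $1/100$ in total variation. The columns remain independent, and the law of each dataset is at most twice its original law.

Let $\bar Q$ be the average of the conditioned column laws for the means $\alpha$ and $-\alpha$. By symmetry, these two laws are $\bar Q(1\pm h)$, where $h=\tanh(s\operatorname{artanh}\alpha)$. We have $|h|\le2\alpha|s|\le q/4$ and $\|s\|_{\psi_2}\le C\sqrt n$, so (9) holds.

*Information budget.* Fix $\mathbf v$ and all datasets other than $D_i$. Before conditioning, the records of $D_i$ are independent. Given all the other records, the information about one record is at most $\rho$, by privacy and convexity of $\mathrm{KL}$. Thus (2) gives $I(D_i;\Pi)\le\rho n$.

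Mutual information equals $\min_R\mathbb E\,\mathrm{KL}(P_{\Pi\mid D_i}\|R)$, so the conditioning at most doubles this bound. Let $Y_{ij}$ consist of the $d$ columns of agent $i$ for candidate $j$. For the conditioned data and every fixed $\mathbf v$, (2) now gives

$$\sum_{i,j}I(Y_{ij};\Pi)\le I(D_1,\dots,D_N;\Pi)\le2N\rho n.\tag{14}$$

*One candidate.* Fix $j$ and $\mathbf v_{-j}$. The columns for the other candidates act as independent private randomness, and each $Y_{ij}$ has law $Q_{v_j}$. Lemma 5 therefore applies, with $\mathbb E_{P_v}K=\sum_iI(Y_{ij};\Pi)$.

Average over $j$ and over $\mathbf v_{-j}$ drawn from the null prior. Use (14) when $v_j\in U$, and bound the truncated quantity in $\gamma$ by one otherwise. This gives

$$\mathbb E\gamma\le\frac{2\beta N\rho n}{md}+\frac1d=\frac{2\alpha^2}{m\mathcal E^2}+\frac1d\le2c_1^2+\frac1d.$$

Let $\mathbb P_0$ be the transcript law for conditioned data under the null prior. By Lemma 5 and Jensen's inequality, the left side of (7) is at most

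$$\frac1{100}+\frac1d+C\Big(2c_1^2+\frac1d\Big)^{1/8}+\frac C{\sqrt d}.$$

This is below $1/4$ when $c_1$ is small and $d_0$ is large. □

**Remark 2.** Privacy enters this proof only through (14), which has two consequences.

First, Theorem 5 holds without privacy for protocols that send at most $B$ bits in total, with $N\rho n$ replaced by $B$.

Second, it holds with $\rho=6\epsilon^2$ for $(\epsilon,\delta)$-differentially private transcripts when $\epsilon\le1$ and $\delta\le\epsilon^2/(md)$. To see this, fix all records but one. Let $r\le4^{md}$ be the ratio of the transcript density given that record to the density averaged over it. Then

$$r\ln r-r+1\le3\epsilon^2+2(e^{-\epsilon}-r)_++2md\,(r-e^\epsilon)_+.$$

Under the averaged law, each positive part has mean at most $\delta$. The information about the record is therefore at most $6\epsilon^2$.

### E. The Minimax Rates

**Theorem 6.** *Let $N,n,m\ge2$, $d\ge d_0$ and $0<\rho\le1$. Then*

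$$R_{\rm het}\asymp\min\Big\{1,\ \sqrt{\frac{\ln m}{Nn}}+\sqrt m\,\mathcal E\Big\}.$$

*Moreover, with $\Psi=\min\{1,\ 1/\sqrt{Nn}+\mathcal E+\min\{\sqrt m\,\mathcal E,1/\sqrt n\}\}$,*

$$\frac{c\,\Psi}{\sqrt{\ln(Nmd)}}\le R_{\rm iid}\le C(\ln m)^{3/2}\,\Psi.$$

*If $\sqrt m\,\mathcal E\le1/\sqrt{n\ln(Nmd)}$, then $R_{\rm iid}\asymp R_{\rm het}$.*

*Proof.* The upper bounds follow from Theorems 1–3 and the boundedness of the losses. For the lower bounds, we combine Theorems 4 and 5 with two further bounds on $R_{\rm iid}\le R_{\rm het}$.

The first is the classical nonprivate bound $c\min\{1,\sqrt{\ln m/(Nn)}\}$ for selecting the smallest of $m$ Bernoulli means from $Nn$ samples. It applies with losses that are constant in $w$.

The second is $c\min\{1,\mathcal E\}$. Let every candidate have the loss $-\langle w,z\rangle$ on the unit ball. Give all agents the law $(1-\tau)\delta_0+\tau\delta_u$, where $u$ ranges over $e^{cd}$ unit vectors at mutual distance at least one. The excess loss of $\hat w$ is at least $\tau\|\hat w-u\|^2/2$. Lemma 2 bounds all pairwise transcript divergences by $28\tau^2d/\mathcal E^2$. Fano's inequality gives the claim when $\tau$ is a small constant multiple of $\min\{1,\mathcal E\}$. □

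**Remark 3.** Suppose that one run with budget $\rho_0$ has a sufficiently small privacy error $\mathcal E_0$, which dominates its sampling error. By Theorem 4, a general tuning protocol with error $O(\mathcal E_0)$ needs budget $\Omega(\min\{1,m\rho_0\})$. Hence the constant or logarithmic tuning overheads of [5], [6] have no general counterpart when messages are public.

## VI. Conclusion

We have determined the worst-case cost of choosing among convex learners without a curator, under zCDP with public messages and in the parameter range of Theorem 6. For heterogeneous data, no amount of interaction improves by more than a constant factor on training every candidate. For identically distributed data, local optimal values make tuning cheap down to accuracy about $1/\sqrt n$. Up to logarithmic factors, any better accuracy requires the full cost.

Three questions remain open: the logarithmic factors near this transition, the full range of Theorem 4 under approximate differential privacy, and the cost of tuning structured families such as a single regularization path.

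## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[2] J. Ding, X. Zhang, M. Chen, K. Xue, C. Zhang, and M. Pan, "Differentially private robust ADMM for distributed machine learning," in *IEEE International Conference on Big Data*, 2019.

[3] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang, "Deep learning with differential privacy," in *ACM CCS*, 2016.

[4] K. Chaudhuri and S. A. Vinterbo, "A stability-based validation procedure for differentially private machine learning," in *NeurIPS*, 2013.

[5] J. Liu and K. Talwar, "Private selection from private candidates," in *STOC*, 2019.

[6] N. Papernot and T. Steinke, "Hyperparameter tuning with Rényi differential privacy," in *ICLR*, 2022.

[7] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," in *ICLR*, 2023.

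[8] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," arXiv:2407.09690, 2024.

[9] J. Ullman, "Tight lower bounds for locally differentially private selection," arXiv preprint, 2018.

[10] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *COLT*, 2019.

[11] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *STOC*, 2016.

[12] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *FOCS*, 2010.

[13] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou, "Complexity of differentially private selection via federated APIs," arXiv:2610.38789, 2026.

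[14] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *TCC*, 2016.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[16] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, vol. 7, 2006.

[17] T. Steinke, "Open problem: Selection via low-sensitivity queries," DifferentialPrivacy.org, 2025.

[18] E. Leeman and P. Manurangsi, "Nearly-optimal private selection via Gaussian mechanism," arXiv preprint, 2025.

[19] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," in *NeurIPS*, 2020.

[20] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *APPROX-RANDOM*, 2009.

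[21] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, vol. 68, no. 4, 2004.
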